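# A SHORT CONVERGENCE PROOF FOR THE TWO-STAGE METHOD WITH BREGMAN DIVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** *A short proof is given of the theorem of Nomirovskii, Rublyov, and Semenov on the convergence of the two-stage method with Bregman divergence for finite-dimensional variational inequalities with pseudo-monotone Lipschitz-continuous operators. The proof rests on one inequality that estimates its own error term. It covers steps $\lambda<\sigma/(2L)$, in place of $\lambda<(\sqrt2-1)\sigma/L$, provided that some solution is interior to the domain of the distance generating function. The definitions of the original paper imply this proviso. If the auxiliary half-spaces may leave that domain, the proviso is shown to be unnecessary for the entropy on a product of simplices, while an example shows that it cannot be dropped in general.*

**Keywords:** *variational inequality, pseudo-monotonicity, two-stage method, Bregman divergence, convergence, boundary solution.*

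## INTRODUCTION

Saddle point problems, games, and equilibrium models are commonly treated as variational inequalities. Korpelevich's method [1] solves them with two values of the operator per iteration, and Popov's method [2] with one. In each method, one of the two projections can be taken onto a half-space [3, 4], and each has a version with Bregman divergence [5, 6]. Nomirovskii, Rublyov, and Semenov [7] combined both modifications of Popov's method. Their main theorem asserts convergence for steps $\lambda<(\sqrt2-1)\sigma/L$, where $L$ is the Lipschitz constant of the operator and $\sigma$ is the strong convexity constant of the distance generating function $\varphi$.

The known proofs differ in how they treat the error caused by reusing an old value of the operator. In [7], it is split by two quadratic inequalities with specially chosen weights. The simpler argument in [8, Sec. 5], for the method without half-spaces, uses equal weights and reaches only $\lambda<\sigma/(3L)$. Related estimates come from online learning [9], and Lemma 1 of [10], stated for $\lambda\le\sigma/(8L)$, is the closest predecessor of our Lemma 1. The bound $\sigma/(2L)$ is not new: see [11] for the Euclidean case and [12] for averaged iterates.

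The boundary of $\operatorname{dom}\varphi$ needs attention. The proof in [7] passes to the limit in $\nabla\varphi$, which is legitimate at interior points only; Orabona [8] notes the same difficulty in [6]. He overcomes it for the entropy, convex–concave problems on two simplices, and $\lambda<\sigma/(3L)$. Divergent mirror descent sequences are constructed in [13, 14] for functions $\varphi$ that are not strongly convex.

The present paper works with a single function $W_n$. Adding two optimality conditions gives an inequality for $W_n$, and evaluating it at the current iterate bounds its error term. No weights or separate stability lemma are needed, and the same inequality identifies the limit. This gives Theorem 1, which assumes a solution in $\operatorname{int}\operatorname{dom}\varphi$ and contains the theorem of [7] under the definitions of that paper (Remark 2).

The last section, which Theorem 1 does not need, considers the wider reading in which the half-spaces may leave $\operatorname{dom}\varphi$. Under that reading the assertion of [7] holds for the entropy on a product of simplices (Theorem 3), but is false for general $\varphi$ (Theorem 4).

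## PROBLEM STATEMENT AND THE ALGORITHM

Let $E$ be a finite-dimensional real normed space with dual $E^*$, and let $(a,b)$ be the value of $a\in E^*$ at $b\in E$. For $C\subseteq E$ and $A:C\to E^*$, consider the problem: find

$$x\in C:\quad (Ax,y-x)\ge0\quad\forall\,y\in C.\tag{1}$$

We assume throughout that:

- $C$ is closed and convex, and the solution set $S$ of (1) is nonempty;
- $\|Ax-Ay\|_*\le L\|x-y\|$ on $C$, where $L>0$;
- $A$ is pseudo-monotone: for $x,y\in C$, if $(Ax,y-x)\ge0$, then $(Ay,y-x)\ge0$.

In particular,

$$(Ay,y-z)\ge0\quad\forall\,y\in C,\ z\in S.\tag{2}$$

Let $\varphi:E\to\mathbb R\cup\{+\infty\}$ be convex, and put $\Omega=\operatorname{int}\operatorname{dom}\varphi$. We assume that:

- $C\subseteq\operatorname{dom}\varphi$ and $C\cap\Omega\ne\varnothing$;
- $\varphi$ is continuously differentiable on $\Omega$, and $\|\nabla\varphi(x)\|_*\to\infty$ as $x$ tends to a boundary point of $\Omega$;
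- for some $\sigma>0$, the Bregman divergence satisfies

$$V(a,b):=\varphi(a)-\varphi(b)-(\nabla\varphi(b),a-b)\ge\frac\sigma2\|a-b\|^2\quad\forall\,a\in\operatorname{dom}\varphi,\ b\in\Omega.\tag{3}$$

For $x\in\Omega$, $a\in E^*$, and a closed convex set $K$ meeting $\Omega$, let $P_x^K(a)$ minimize $V(y,x)-(a,y-x)$ over $y\in K$. It is standard [15] that $u=P_x^K(-a)$ exists, is unique, and is the point of $K\cap\Omega$ characterized by

$$(a+\nabla\varphi(u)-\nabla\varphi(x),\,y-u)\ge0\quad\forall\,y\in K.\tag{4}$$

Expanding the divergences turns (4) into

$$(a,u-y)\le V(y,x)-V(y,u)-V(u,x)\quad\forall\,y\in K\cap\operatorname{dom}\varphi.\tag{5}$$

**Algorithm 1** [7]. Take $x_0,y_0\in C\cap\Omega$ and $\lambda>0$, and put $x_1=P_{x_0}^C(-\lambda Ay_0)$. For $n\ge1$, compute

$$y_n=P_{x_n}^C(-\lambda Ay_{n-1}),\qquad x_{n+1}=P_{x_n}^{T_n}(-\lambda Ay_n),$$

where

$$T_n=\{z\in E:(\nu_n,z-y_n)\le0\},\qquad \nu_n=\nabla\varphi(x_n)-\lambda Ay_{n-1}-\nabla\varphi(y_n).$$

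**Remark 1.** The inequality defining $T_n$ is condition (4) for $y_n$. Hence $C\subseteq T_n$ and $y_n=P_{x_n}^{T_n}(-\lambda Ay_{n-1})$.

**Remark 2.** In [7], the operator $P_x^K$ is defined only for $K\subseteq\operatorname{dom}\varphi$, so the algorithm presupposes $T_1\subseteq\operatorname{dom}\varphi$. Every $z\in T_1$ is then the midpoint of $y_1\in\Omega$ and $2z-y_1\in T_1\subseteq\operatorname{dom}\varphi$, whence $z\in\Omega$. Thus, under the definitions of [7], we have $S\subseteq C\subseteq\Omega$. We do not require $T_n\subseteq\operatorname{dom}\varphi$.

**Remark 3.** We omit the stopping rule of [7]. It applies when $(x_{n+1},y_n)=(x_n,y_{n-1})$. Both sequences are then constant from that step on, so Theorem 1 covers this case too.

## THE MAIN INEQUALITY

Put

$$\mu=\frac{\lambda L}{\sigma},\qquad W_n(y)=V(y,x_n)+V(x_n,y_{n-1}).$$

**LEMMA 1.** For all $n\ge1$ and $y\in C$,

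$$\lambda(Ay_n,y_n-y)+(1-4\mu^2)\,W_n(y_n)\le W_n(y)-W_{n+1}(y).\tag{6}$$

**Proof.** By Remark 1, inequality (5) with $K=T_n$ applies to both stages:

$$\lambda(Ay_n,x_{n+1}-y)\le V(y,x_n)-V(y,x_{n+1})-V(x_{n+1},x_n),$$

$$\lambda(Ay_{n-1},y_n-x_{n+1})\le V(x_{n+1},x_n)-V(x_{n+1},y_n)-V(y_n,x_n).$$

With $e_n=\lambda(Ay_n-Ay_{n-1},y_n-x_{n+1})$, their sum reads

$$\lambda(Ay_n,y_n-y)+W_n(y_n)\le W_n(y)-W_{n+1}(y)+e_n.\tag{7}$$

Setting $y=y_n$ in (7) leaves

$$W_{n+1}(y_n)\le e_n.\tag{8}$$

By (3) and (8), $\sigma\|x_{n+1}-y_n\|^2\le e_n$. By (3) and the triangle inequality through $x_n$, $\sigma\|y_n-y_{n-1}\|^2\le4W_n(y_n)$. Therefore,

$$e_n^2\le\lambda^2L^2\|y_n-y_{n-1}\|^2\,\|x_{n+1}-y_n\|^2\le4\mu^2\,W_n(y_n)\,e_n.$$

Thus $e_n\le4\mu^2W_n(y_n)$, and (7) gives (6). ■

**Remark 4.** Inequalities (7) and (8) do not use (3). The whole proof remains valid if $T_n$ is replaced by $C$ in the algorithm, and then (3) is needed only at points of $C$.

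## CONVERGENCE OF ALGORITHM 1

**THEOREM 1.** Let $0<\lambda<\sigma/(2L)$ and $S\cap\Omega\ne\varnothing$. (Under the definitions of [7], the latter condition means just $S\neq\varnothing$.) Then the sequences $(x_n)$ and $(y_n)$ of Algorithm 1 converge to the same point of $S$.

**Proof.** For every $z\in S$, inequalities (2) and (6) show that $W_n(z)$ is nonincreasing and

$$\sum_{n\ge1}W_n(y_n)\le\frac{W_1(z)}{1-4\mu^2}<\infty.\tag{9}$$

By (3), $(x_n)$ is bounded, $y_n-x_n\to0$, and $x_{n+1}-y_n\to0$. So along some subsequence $x_{n_k}$, $y_{n_k}$, and $x_{n_k+1}$ tend to a common point $\bar z\in C$.

This point lies in $\Omega$. If $C\subseteq\Omega$, as in [7], there is nothing to check. Otherwise, take $z\in S\cap\Omega$. For $u$ in a small ball about $z$, the inequality $V(u,x_n)\ge0$ gives

$$(\nabla\varphi(x_n),u-z)\le V(z,x_n)+\varphi(u)-\varphi(z)\le W_1(z)+\varphi(u)-\varphi(z).$$

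Hence $\nabla\varphi(x_n)$ is bounded, which excludes a boundary limit.

For each $y\in C$, both $W_{n_k}(y)$ and $W_{n_k+1}(y)$ therefore tend to $V(y,\bar z)$. In the limit, (6) becomes $(A\bar z,\bar z-y)\le0$, so $\bar z\in S$. Then $W_n(\bar z)$ is nonincreasing, and $W_{n_k}(\bar z)\to V(\bar z,\bar z)=0$. Consequently $W_n(\bar z)\to0$, and (3) gives $x_n\to\bar z$ and $y_n\to\bar z$. ■

Since $\sqrt2-1<1/2$, the main theorem of [7] is proved.

## EFFICIENCY ESTIMATE

The second theorem of [7] also follows from (7), with the same constant.

**THEOREM 2.** Let $A$ be monotone, $C$ be compact, $\mu\le1/2$, and $z_N=\frac1N\sum_{n=1}^Ny_n$. Then

$$\max_{y\in C}(Ay,z_N-y)\le\frac{\sup_{y\in C}V(y,x_1)+\kappa V(x_1,y_0)}{\lambda N}$$

with $\kappa=1$. If $\mu\le\sqrt2-1$, this holds with $\kappa=\mu$.

**Proof.** Since $(Ay,y_n-y)\le(Ay_n,y_n-y)$, it suffices to sum the inequalities

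$$\lambda(Ay_n,y_n-y)\le\big[V(y,x_n)+\kappa V(x_n,y_{n-1})\big]-\big[V(y,x_{n+1})+\kappa V(x_{n+1},y_n)\big].\tag{10}$$

For $\kappa=1$, they follow from (6). For $\mu\le\sqrt2-1$, put $a=\|y_n-x_n\|$, $b=\|x_n-y_{n-1}\|$, and $c=\|x_{n+1}-y_n\|$. Since $\mu^2+\mu\le1-\mu$,

$$e_n\le\sigma\mu(a+b)c\le\frac\sigma2\big(a^2+\mu b^2+(\mu^2+\mu)c^2\big)\le V(y_n,x_n)+\mu V(x_n,y_{n-1})+(1-\mu)V(x_{n+1},y_n).$$

Substitution into (7) gives (10) with $\kappa=\mu$. ■

## SOLUTIONS ON THE BOUNDARY

The entropy $\varphi(x)=\sum_ix_i\ln x_i$ on $\mathbb R^m_+$ is a principal example in [7], but it falls outside the definitions of that paper: its domain contains no half-space, and (3) fails on the whole orthant. We treat it separately.

Split the indices into $p$ blocks, and write $j\sim i$ for indices in the same block. Let $C$ consist of the nonnegative vectors whose coordinates sum to 1 in each block. Here (3) is required only at points of $C$. For one simplex and the $\ell_1$-norm, it holds with $\sigma=1$.

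The face $F$, estimate (13), and the comparison of the divergence with the growing coordinates in the next proof are ideas of [8, Lemmas 9 and 10]. We shorten that argument and extend it to pseudo-monotone operators, half-space steps, and $\lambda<\sigma/(2L)$.

**THEOREM 3.** For the entropy on a product of simplices and $0<\lambda<\sigma/(2L)$, the sequences of Algorithm 1 converge to the same point of $S$, even if $S\cap\Omega=\varnothing$.

**Proof.** First replace $T_n$ by $C$. By Remark 4, (6) and (9) hold. The iteration is

$$y_{n,i}=x_{n,i}\gamma_i(x_n,y_{n-1}),\quad x_{n+1,i}=x_{n,i}\gamma_i(x_n,y_n),\quad \gamma_i(x,y)=\frac{e^{-\lambda(Ay)_i}}{\sum_{j\sim i}x_je^{-\lambda(Ay)_j}},\tag{11}$$

where each $\gamma_i$ is positive and continuous on $C\times C$.

Let $x_{n_k}\to\bar z$ and $\bar\gamma_i=\gamma_i(\bar z,\bar z)$. By (9) and (11), $\bar\gamma_i=1$ whenever $\bar z_i>0$. Also $W_{n_k}(\bar z)\to0$, because $V(\bar z,x)=\sum_{\bar z_i>0}\bar z_i\ln(\bar z_i/x_i)$ for $x\in C\cap\Omega$. Put

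$$B=\{i:\bar\gamma_i>1\},\qquad b(y)=\sum_{i\in B}y_i,\qquad F=\{y\in C:b(y)=0\}.$$

Then $\bar z\in F$. Since $\lambda(A\bar z)_i+\ln\bar\gamma_i$ is constant on each block,

$$\lambda(A\bar z,u-\bar z)=-\sum_iu_i\ln\bar\gamma_i\ge0\quad\forall\,u\in F.\tag{12}$$

By pseudo-monotonicity, the function $y\mapsto(Ay,\bar z-y)$ is nonpositive on $F$. It is Lipschitz on $C$, and every $y\in C$ is within $\ell_1$-distance $2b(y)$ of $F$. So, for some $M>0$,

$$\lambda(Ay,\bar z-y)\le Mb(y)\quad\forall\,y\in C.\tag{13}$$

By (3), (11), and continuity, there are $\delta>0$ and $t>1$ such that $W_n(\bar z)<\delta$ implies $y_{n,i}\ge tx_{n,i}$ for all $i\in B$. The function $f(\tau)=\ln\tau-1+1/\tau$ is nonnegative and increases for $\tau\ge1$. For such $n$, therefore,

$$W_n(y_n)\ge V(y_n,x_n)=\sum_iy_{n,i}\,f(y_{n,i}/x_{n,i})\ge f(t)\,b(y_n).$$

Together with (6) and (13), this shows that the numbers

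$$\Phi_n=W_n(\bar z)+\frac M{f(t)}\sum_{j\ge n}W_j(y_j)$$

satisfy $\Phi_{n+1}\le\Phi_n$ whenever $\Phi_n<\delta$. As $\Phi_{n_k}\to0$, we get $\Phi_n\to0$, and so $x_n,y_n\to\bar z$. An index $i\in B$ would now give $x_{n+1,i}/x_{n,i}\to\bar\gamma_i>1$, which is impossible for a bounded positive sequence. Hence $F=C$, and (12) says that $\bar z\in S$.

Now restore $T_n$. The vector $\nu_n$ is constant on blocks, and (4) gives $x_{n+1}=x_ne^{-\lambda Ay_n-\tau_n\nu_n}$ coordinatewise for some $\tau_n\ge0$. By induction, each $x_n$ changes only by a positive factor in each block. The operator $P^C_{x_n}$ cancels these factors, so $(y_n)$ is unchanged.

Finally, put $q_n=\|x_{n+1}-y_n\|_1$. The inequality $(\alpha-\beta)\ln(\alpha/\beta)\ge(\alpha-\beta)^2/(\alpha+\beta)$, the Cauchy–Schwarz inequality, and (8) yield

$$\frac{q_n^2}{q_n+2p}\le\sum_i(x_{n+1,i}-y_{n,i})\ln\frac{x_{n+1,i}}{y_{n,i}}=W_{n+1}(y_n)\le\lambda\|Ay_n-Ay_{n-1}\|_\infty\,q_n.$$

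Thus $q_n\to0$ and $x_n\to\bar z$. ■

For general $\varphi$, the condition $S\cap\Omega\neq\varnothing$ cannot be omitted. Like [14], the following example uses a slowly oscillating term, but here $\varphi$ is strongly convex.

**THEOREM 4.** In Euclidean $\mathbb R^3$, there exist $\varphi$, a compact set $C=\operatorname{dom}\varphi$, and a monotone linear operator $A$ that satisfy all the assumptions of the problem statement and have the following property. For every $\lambda>0$, there is a starting point $x_0=y_0\in\Omega$ for which neither sequence of Algorithm 1 converges.

**Proof.** *Construction.* Let $g(s)=s^2(2+\sin\ln|s|)/8$, $g(0)=0$. For $(u,v,w)\in\mathbb R^3$, put

$$r=\sqrt{1+u^2+v^2},\quad s=v/r,\quad \rho=r-u,\quad h=rg(s),\quad H=\rho+\ln(1+e^{h+w}).$$

For $0<|s|<1$, we have $0<g'/s<1$, $0<g''<1$, and $|g-sg'|\le s^2/2$. The function $h$ is continuously differentiable, and for $v\ne0$,

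$$\nabla h=(g-sg')\nabla r+(0,g'),\qquad\nabla^2h=(g-sg')\nabla^2r+rg''\,\nabla s\,\nabla s^{\mathsf T}.\tag{14}$$

The matrix $\nabla^2r$ is positive definite, and $\nabla^2r$ and $\nabla s$ are $O(1/r)$. So $\rho$ is strictly convex, $\rho+h$ is convex, and both have bounded Lipschitz gradients. Hence $H=\ln(e^\rho+e^{\rho+h+w})$ is strictly convex with a Lipschitz gradient.

The conjugate $\varphi=H^*$ of such a function is strongly convex and essentially smooth, and $\nabla\varphi:\Omega\to\mathbb R^3$ is the inverse of $\nabla H$ [16, Theorem 26.5; 17, Theorem 5.26].

Replacing $r$ by $\sqrt{u^2+v^2}$ and $\ln(1+e^t)$ by $\max(t,0)$ changes $H$ by a bounded amount. The result is nonnegative and positively homogeneous, and it is convex because it equals $\lim_{t\to\infty}H(t\,\cdot)/t$. It is thus the support function of a compact convex set $C\ni0$, and $\operatorname{dom}\varphi=C$. Take $A(\xi_1,\xi_2,\xi_3)=(-\xi_2,\xi_1,0)$. Then $0\in S$.

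*The trajectory.* Since $C=\operatorname{dom}\varphi$, all steps are unconstrained and $T_n=E$. If $\theta_0=\nabla\varphi(x_0)$ lies in the plane $w=0$, so do $\theta_n=\nabla\varphi(x_n)$ and $\eta_n=\nabla\varphi(y_n)$. Write $\theta_n=(u_n,v_n)$ and $H_0=H|_{w=0}$. Then $\eta_0=\theta_0$ and

$$\theta_{n+1}-\theta_n=\lambda\big(\partial_vH_0(\eta_n),-\partial_uH_0(\eta_n)\big)=\eta_{n+1}-\theta_{n+1}.$$

For large $U$, consider the band $\Pi=\{u\ge U,\ v>0,\ 3\le H_0\le5\}$. The identity $1+v^2=\rho(r+u)$ gives $0\le h\le\rho$, so $\rho\le H_0\le2\rho+1$. Hence $1\le\rho\le5$ on $\Pi$, and $v\asymp\sqrt u$ there. (The constants in $\asymp$ and $O$ depend only on $\lambda$.) By (14), within distance 1 of $\Pi$,

$$\partial_vH_0\asymp s\asymp u^{-1/2},\qquad\partial_uH_0=O(u^{-1}),\qquad\nabla^2H_0=O(u^{-1}).\tag{15}$$

Choose $\theta_0\in\Pi$ with $H_0(\theta_0)=4$. Suppose that $\theta_0,\dots,\theta_n\in\Pi$ and that the preceding steps have length at most 1. Then (15) applies at $\eta_n$ and gives

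$$u_{n+1}-u_n\asymp u_n^{-1/2},\qquad\|\theta_{n+1}-\theta_n\|+\|\eta_n-\theta_n\|=O(u_n^{-1/2}).\tag{16}$$

The step $\theta_{n+1}-\theta_n$ is orthogonal to $\nabla H_0(\eta_n)$. By the mean value theorem, (15), and (16),

$$|H_0(\theta_{n+1})-H_0(\theta_n)|=O(u_n^{-2})=O\big(u_n^{-1/2}-u_{n+1}^{-1/2}\big).$$

These increments sum to $O(U^{-1/2})$. For large $U$, therefore, $\theta_{n+1}\in\Pi$ and the new step has length at most 1, which completes the induction. It also follows that $H_0(\theta_n)$ converges and $u_n\to\infty$. The values $s_n=s(\theta_n)$ satisfy $s_n\to0$ and $s_{n+1}/s_n\to1$, so $\sin\ln s_n$ has no limit.

*Divergence.* The third coordinate of $x_n=\nabla H(\theta_n)$ is $1/(1+e^{-h(\theta_n)})$, where $0\le h(\theta_n)\le5$. If it converged, so would $h(\theta_n)$, and hence $\rho(\theta_n)$ would tend to some $\rho_*\ge1$. Then $v_n^2/r(\theta_n)\to2\rho_*$, and the identity $8h=(v^2/r)(2+\sin\ln s)$ would force $\sin\ln s_n$ to converge. So $(x_n)$ diverges. By (16), $x_n-y_n\to0$, and $(y_n)$ diverges too. ■

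## CONCLUSIONS

The convergence theorem of [7], under the definitions of that paper, follows from inequality (6) and one passage to the limit. The argument allows all steps $\lambda<\sigma/(2L)$ and needs only one solution in the interior of $\operatorname{dom}\varphi$. For monotone operators on compact sets, the same calculation gives the efficiency estimate of [7].

If the half-spaces may leave $\operatorname{dom}\varphi$ and all solutions lie on its boundary, convergence persists for the entropy on a product of simplices but can fail for other strongly convex functions. It would be of interest to describe the functions for which it persists, beginning with those whose domain is polyhedral.
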